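# The Weighted Majority Bound from the Mean Value Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of Freund and Schapire's loss bound for multiplicative weights in a repeated game with finitely many rows and losses in [0, 1]. The algorithm and the constants are unchanged. The standard proof bounds the loss of one round by chaining two auxiliary inequalities, one for powers and one for logarithms. We replace this chain with a single application of the mean value theorem, taking the parameter of the algorithm as the variable. The resulting derivative is bounded by looking at the signs of two exponents.

## 1 INTRODUCTION

This paper aims to simplify the proof of the main theorem of Freund and Schapire's "Game theory, on-line prediction and boosting" [3, Theorem 1]. Informally, the theorem says that a player who discounts each strategy exponentially in its past loss does nearly as well as the best fixed strategy. From it they obtain the minmax theorem, a mistake bound for on-line prediction and a boosting algorithm.

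The usual proof follows the total weight of the strategies. Its work lies in showing that this weight must fall whenever the player suffers loss. We keep the total weight and simplify that step. The observation is that the player's loss is a derivative of the logarithm of the updated weight, taken with respect to the discount factor.

We first recall the model and the algorithm. Next we state and prove the theorem, using no cited result other than elementary calculus. The last part of the paper compares the argument with earlier proofs and says which ideas come from them.

## 2 REPEATED PLAY

### 2.1 THE GAME

Let $\mathbf M$ be a matrix with $n$ rows and entries in $[0,1]$. For distributions $\mathbf P$ on its rows and $\mathbf Q$ on its columns, write $\mathbf M(\mathbf P,\mathbf Q)=\mathbf P^{\mathsf T}\mathbf M\mathbf Q$. When $\mathbf P$ is concentrated on row $i$, write $\mathbf M(i,\mathbf Q)$. Each round $t=1,\dots,T$ has three steps:

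1. the learner picks a distribution $\mathbf P_t$ on the rows;
2. the environment, which may know $\mathbf P_t$, picks a distribution $\mathbf Q_t$ on the columns;
3. the learner pays $\mathbf M(\mathbf P_t,\mathbf Q_t)$ and is told $\mathbf M(i,\mathbf Q_t)$ for every $i$.

The learner is compared with the best fixed strategy, whose loss is

$$
L^*=\min_{\mathbf P}\sum_{t=1}^T\mathbf M(\mathbf P,\mathbf Q_t).
$$

The sum is linear in $\mathbf P$, so some single row has total loss $L^*$.

### 2.2 THE ALGORITHM

Algorithm LW [3] generalizes the weighted majority algorithm of Littlestone and Warmuth [9] and is essentially the algorithm Hedge [4]. It has a parameter $\beta\in[0,1)$ and is defined by

$$
w_1(i)=1,\qquad
w_{t+1}(i)=w_t(i)\,\beta^{\mathbf M(i,\mathbf Q_t)},\qquad
\mathbf P_t(i)=\frac{w_t(i)}{W_t},
$$

where $W_t=\sum_i w_t(i)$ is the total weight.

### 2.3 ANALYSIS

**Theorem 1 (Freund and Schapire)** *Let $\mathbf M$ have $n$ rows and entries in $[0,1]$, and let $\beta\in[0,1)$. Against every sequence $\mathbf Q_1,\dots,\mathbf Q_T$, algorithm LW satisfies*

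$$
\sum_{t=1}^T\mathbf M(\mathbf P_t,\mathbf Q_t)\;\le\;a_\beta L^*+c_\beta\ln n,
\qquad\text{where}\quad
a_\beta=\frac{\ln(1/\beta)}{1-\beta},\quad c_\beta=\frac1{1-\beta}.
$$

At $\beta=0$ the constant $a_\beta$ is infinite. The appendix explains how to read the statement there and checks that the same proof applies. Here we take $\beta>0$.

**Proof:** Fix a round $t$, put $\ell_i=\mathbf M(i,\mathbf Q_t)\in[0,1]$, and let

$$
f(x)=\ln\sum_i w_t(i)\,x^{\ell_i}.
$$

Then $f(1)=\ln W_t$ and $f(\beta)=\ln W_{t+1}$. By the mean value theorem, for some $x\in(\beta,1)$,

$$
\frac{\ln W_t-\ln W_{t+1}}{1-\beta}
=\frac{\sum_i w_t(i)\,\ell_i\,x^{\ell_i-1}}{\sum_i w_t(i)\,x^{\ell_i}}
\;\ge\;\frac{\sum_i w_t(i)\,\ell_i}{\sum_i w_t(i)}
=\mathbf M(\mathbf P_t,\mathbf Q_t),
\tag{1}
$$

since $x^{\ell_i-1}\ge1\ge x^{\ell_i}$. Now sum over $t$. We have $W_1=n$, and $W_{T+1}$ is at least the final weight $\beta^{L^*}$ of a best row, so

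$$
\sum_{t=1}^T\mathbf M(\mathbf P_t,\mathbf Q_t)
\le\frac{\ln W_1-\ln W_{T+1}}{1-\beta}
\le\frac{\ln n+L^*\ln(1/\beta)}{1-\beta}.\qquad\blacksquare
$$

In words, imagine carrying out the update by lowering the discount factor gradually from $1$ to $\beta$. The logarithm of the total weight starts to fall at rate $f'(1)$, which is exactly the learner's loss. It never falls more slowly than that: the numerator of $f'$ can only grow because losses are at most 1, and the denominator can only shrink because losses are at least 0. The factor $1-\beta$ in the theorem is the distance travelled.

The standard tuning of $\beta$ [4] gives the form of the bound on which the applications in [3] are based. We include the calculation for the reader's convenience.

**Corollary 2** *In the setting of Theorem 1, let $n\ge2$, $T\ge1$ and $\beta=1/\bigl(1+\sqrt{2\ln n/T}\bigr)$. Then*

$$
\frac1T\sum_{t=1}^T\mathbf M(\mathbf P_t,\mathbf Q_t)\le\frac{L^*}{T}+\sqrt{\frac{2\ln n}{T}}+\frac{\ln n}{T}.
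$$

**Proof:** Let $\epsilon=\sqrt{2\ln n/T}$, so that $c_\beta=1+1/\epsilon$. The constant $a_\beta$ is the average of the convex function $1/x$ over $[\beta,1]$. It is therefore at most the average of the endpoint values, which is $1+\epsilon/2$. Since $L^*\le T$, Theorem 1 bounds the total loss by

$$
L^*+\frac{\epsilon T}{2}+\frac{\ln n}{\epsilon}+\ln n=L^*+\sqrt{2T\ln n}+\ln n.\qquad\blacksquare
$$

## 3 COMPARISON WITH EARLIER PROOFS

### 3.1 THE STANDARD PROOF

The simplest earlier proof of Theorem 1 that we know is that of Freund and Schapire [3, 4], which extends the argument of Littlestone and Warmuth [9]. Following the total weight, and bounding it below by the weight of one row, are taken from these papers.

That proof needs two auxiliary inequalities:

$$
\beta^{\ell}\le1-(1-\beta)\ell\quad(0\le\ell\le1),
\qquad\qquad
\ln(1-z)\le-z\quad(0\le z<1).
\tag{2}
$$

In its most economical form, it applies the first to each row, averages, and applies the second to the result:

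$$
\ln\frac{W_{t+1}}{W_t}
=\ln\sum_i\mathbf P_t(i)\beta^{\ell_i}
\le\ln\bigl(1-(1-\beta)\mathbf M(\mathbf P_t,\mathbf Q_t)\bigr)
\le-(1-\beta)\mathbf M(\mathbf P_t,\mathbf Q_t).
$$

The later proof by relative entropy [5] uses the same two inequalities. So does the textbook proof of Cesa-Bianchi and Lugosi [1, Theorem 2.4 and Lemma A.3], where they are packaged as a bound on a moment generating function.

The conclusion of Eq. (1) is thus well known. Its derivation here is simpler in two respects.

- **It takes one estimate in place of two.** Each inequality in Eq. (2) needs its own argument, by convexity or by bounding a derivative. Eq. (1) bounds one derivative, and the justification shown is complete: a number in $(0,1)$ has nonnegative powers at most 1 and nonpositive powers at least 1. The two halves of this fact also underlie Eq. (2), but they no longer have to be turned into separate lemmas and then recombined.
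- **No intermediate bound has to be chosen.** The standard proof depends on selecting a chord of the exponential and a tangent of the logarithm. In Eq. (1), the learner's loss is already visible in the derivative, and one only erases the powers of $x$.

The standard proof is itself short, so the saving is more in ingredients than in lines.

### 3.2 PROOFS BY DIFFERENTIATION

Differentiating the logarithm of an exponential sum is a classical device, used for instance by Hoeffding [7]. His lemma rests on a bound for a second derivative. Applied to LW, it gives a different guarantee, with an error term proportional to $T$ (see de Rooij et al. [2, Section 2.1]).

The closest idea is Sorin's continuous-time analysis of exponential weights [10], extended by Kwon and Mertikopoulos [8]. They interpolate between consecutive weight vectors, and our path is theirs after the substitution $x=\beta^s$, where $s$ is time within a round. They first analyze a continuous-time learner and then estimate its difference from the discrete one. With $x$ as the variable, the discrete learner's loss is itself a lower bound on the derivative along the whole path. No second learner or error term is needed, and the constants of Theorem 1 appear directly. We have not found this form of the argument in the literature.

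### 3.3 GAINS IN PLACE OF LOSSES

Some accounts, such as Hartline's [6], treat the entries of $\mathbf M$ as gains in $[0,1]$ and run the update with $\beta>1$. The same calculation covers this case. The mean value point now lies in $(1,\beta)$, so $x^{\ell_i-1}\le1\le x^{\ell_i}$ and the inequality in Eq. (1) is reversed. If $G^*$ is the largest total gain of a row, then $W_{T+1}\ge\beta^{G^*}$, and summing gives the known bound

$$
\sum_{t=1}^T\mathbf M(\mathbf P_t,\mathbf Q_t)\ge\frac{\ln W_{T+1}-\ln n}{\beta-1}\ge\frac{G^*\ln\beta-\ln n}{\beta-1}.
$$

## 4 SUMMARY

For losses in $[0,1]$, the loss of LW on a round is a lower bound on the slope of the logarithm of the updated total weight, viewed as a function of the discount factor on $(0,1)$. The mean value theorem and a sum over the rounds then give Freund and Schapire's theorem with its original constants.

## A THE CASE $\beta=0$

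When $\beta=0$, the update is read with $0^0=1$, so that a row with no loss keeps its weight. If $L^*>0$, the right side of Theorem 1 is infinite and there is nothing to prove. (All weights may then vanish, leaving the algorithm undefined.)

If $L^*=0$, the strongest reading of the theorem is that the learner's total loss is at most $\ln n$. In this case some row has loss 0 and weight 1 on every round, so the sum inside $f$ is at least 1 throughout $[0,1]$. Hence $f$ is continuous on $[0,1]$ and differentiable on $(0,1)$, and Eq. (1) holds as written. Summing it and using $W_{T+1}\ge1$ gives the bound $\ln n$.
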